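\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\OO}{\mathscr{O}}

\begin{document}
\title{The Gaussian Z Channel with Very Strong Crossover: High-Rate Capacity Region Without State and Exact Boundary Points With State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three-message Gaussian Z channel with an additive state known non-causally to both encoders, for crossover gains with $a^2>1+P_1$. In this regime the capacity region has been open even without state. We prove a new outer bound that holds for every state. Without state, it determines the capacity region up to a gap that vanishes, uniformly in the channel parameters, as all three rates grow. Without state and for $P_2\ge2$, it also determines exactly which pairs of total rates can be delivered to the two receivers, outside a strip of sum rates narrower than $1/(2P_2)$. In the same setting we find a two-dimensional piece of the boundary of the three-rate region and show that constant-power superposition coding is strictly suboptimal. Under an explicit further condition on the gain, lattice strategies reach such a piece for every state, however strong. The converse rests on a sharp entropy inequality with two different Gaussian extremizers. A limiting case is $h(X+W)\le h(X+Z)+\E\|W\|^2/(2e)$ for independent vectors of finite power, with $Z$ standard Gaussian.
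\end{abstract}

\section{Introduction}
In the Z channel, transmitter 1 sends a message of rate $R_{11}$ to receiver 1. Transmitter 2 sends a message of rate $R_{21}$ to receiver 1 and one of rate $R_{22}$ to receiver 2, which does not hear transmitter 1. Vishwanath, Jindal and Goldsmith \cite{VJG} introduced the model and gave a superposition scheme for the Gaussian channel with very strong crossover gain $a$. Liu and Ulukus \cite{LU} obtained bounds for weak crossover. Chong, Motani and Garg \cite{CMG} gave inner and outer bounds for $a^2\ge1$ and showed that they coincide for $1\le a^2\le1+P_1$. For $a^2>1+P_1$ they differ, and the difference persists at high signal-to-noise ratio (SNR).

Coding with a state known non-causally to the encoder goes back to Gel'fand and Pinsker \cite{GP} and to Costa \cite{Costa}. Hajizadeh and Monemizadeh \cite{HM} added such a state to the Z channel. They derived bounds for discrete alphabets, and proposed dirty paper coding and high-SNR lattice strategies for the Gaussian case. For the Z-interference channel, which is the case $R_{21}=0$, conditions under which the state can be cancelled completely were found in \cite{DLS,SDLS}. Those results use the state-free capacity region as their converse. With three messages and $a^2>1+P_1$, that region is itself unknown.

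The missing step is to bound the entropy of a sum of two independent codewords from above, given only the entropy that one of them produces at a noisier receiver. The entropy power inequality points in the other direction. In related interference problems, Gaussian inputs can be beaten at fixed powers \cite{AZ,Liu} and, on the two-sided channel, even when power control is allowed \cite{Wyd}.

In this paper we prove the required inequality in every dimension. It shows that power control, which Costa used for the weak Z-interference channel \cite{Noisebergs}, is the right tool here as well. In one phase, transmitter 1 serves receiver 1 at increased power while transmitter 2 serves only receiver 2. In the other phase, transmitter 1 is silent and transmitter 2 broadcasts. The consequences for $a^2>1+P_1$ are as follows.
\begin{itemize}
\item Without state, we obtain the three-rate capacity region up to a gap that vanishes as all three rates grow. With \cite{CMG}, this settles the high-rate problem for all $a^2\ge1$.
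\item Without state and for $P_2\ge2$, we obtain the region of pairs $(R_{11}+R_{21},R_{22})$ exactly, apart from a thin strip below the sum capacity.
\item For $P_2\ge2$ and $a^2>(1+P_1)^2(1+P_2)/(P_1P_2)$, we obtain a two-dimensional piece of the boundary of the capacity region for every state.
\end{itemize}

The proof interpolates between Gaussian observations and compares an optimal estimator with a suboptimal one, as in the proof of the entropy power inequality by Verd\'u and Guo \cite{VG}. We choose the path so that the comparison is tight for both phases at once. One cross term remains, and its sign follows from the duplicate-variable argument of Ginibre \cite{Ginibre}. The closest entropy inequalities known to us are Courtade's reverse entropy power inequality \cite{Courtade}, which involves Fisher informations, and an inequality of Gohari, Nair and Ng \cite{GNN} for the Z-interference channel.

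Section \ref{sec:def} gives the definitions and Section \ref{sec:main} states the capacity results. Section \ref{sec:bounds} presents the inner bound, the entropy inequality and the outer bound. Section \ref{sec:lattice} removes the state by lattice strategies, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Definition}\label{sec:def}
Logarithms are natural, and $C(x)=\frac12\log(1+x)$. The channel is
\begin{equation}
Y_1=X_1+aX_2+S_1+Z_1,\qquad Y_2=X_2+S_2+Z_2,
\end{equation}
where $Z_1,Z_2$ are independent white Gaussian noises of unit variance. The state $(S_1^n,S_2^n)$ has an arbitrary law and is independent of the messages and the noises. The Gaussian models of \cite{HM} are the cases in which $S_1$ and $S_2$ are multiples of one Gaussian sequence.

The messages $M_{11},M_{21},M_{22}$ are independent and uniform, with rates $R_{11},R_{21},R_{22}$. Encoder 1 maps $(M_{11},S_1^n,S_2^n)$ to $X_1^n$, and encoder 2 maps $(M_{21},M_{22},S_1^n,S_2^n)$ to $X_2^n$, subject to $\E\|X_k^n\|^2\le nP_k$ with $P_k>0$. Decoder 1 estimates $(M_{11},M_{21})$ from $Y_1^n$, and decoder 2 estimates $M_{22}$ from $Y_2^n$. All terminals may share independent randomness, which we use only for dithers.

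The capacity region $\CC_S$ is the closure of the set of rate triples achievable with vanishing average error probability. We write $\CC_0$ when $S_1=S_2=0$. Throughout,
\begin{equation}
N\triangleq a^2>1+P_1 .
\end{equation}
For $K,P>0$ let
\begin{equation}
\lambda(K)=\frac{N+K}{1+K},\qquad
\chi(K)=C(K)-\lambda(K)\,C(K/N),\qquad
\psi(P)=C(P)-\frac{P}{2(1+P)} .
\end{equation}

\begin{lemma}\label{lem:pi}
The equation $\psi(\pi(K))=\chi(K)$ defines a continuous, strictly increasing function $\pi:(0,\infty)\to(0,\infty)$. It satisfies $\pi(0^+)=0$, $\pi(2N)>N-1$ and $1+\pi(K)<eN$. In particular, there is a unique $K_0\in(0,2N)$ with $\pi(K_0)=P_1$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{definition}
For a rate triple write $\ell=C(P_2)-R_{22}$. Let $\OO$ be the set of nonnegative triples with $\ell\ge0$ and
\begin{align}
R_{11}&\le C(P_1),\label{O1}\\
R_{21}&\le C\big(N(e^{2\ell}-1)\big),\label{O2}\\
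R_{11}+R_{21}+R_{22}&\le C(P_1+NP_2),\label{O3}\\
R_{11}+R_{21}&\le\lambda(K)\,\ell+\chi(K)+\frac{P_1}{2(1+\pi(K))}\qquad\text{for all }K>0.\label{O4}
\end{align}
\end{definition}
Without state, \eqref{O1}--\eqref{O3} are the known single-user, broadcast and sum-rate bounds \cite{CMG}. The family \eqref{O4} is new.

\section{The Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $a^2>1+P_1$.
\begin{enumerate}
\item[(a)] For every state, $\CC_S\subseteq\OO$.
\item[(b)] For every $\delta>0$ there is an $L$, independent of $a,P_1,P_2$, with the following property. If a triple lies in $\OO$ and each of its rates is at least $L$, then
\[
(R_{11}-\delta,\;R_{21}-\delta,\;R_{22}-\delta)\in\CC_0 .
\]
\item[(c)] Let $P_2\ge2$, and let $R_1,R_2\ge0$ satisfy $R_1+R_2\le C(NP_2)$. There is a triple in $\CC_0$ with $R_{11}+R_{21}=R_1$ and $R_{22}=R_2$ if and only if $R_2\le C(P_2)$ and
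\begin{equation}\label{tworate}
R_1\le\inf_{K>0}\left\{\lambda(K)\big(C(P_2)-R_2\big)+\chi(K)+\frac{P_1}{2(1+\pi(K))}\right\}.
\end{equation}
Every triple in $\CC_0$ has sum rate less than $C(NP_2)+1/(2P_2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The earlier bounds are not asymptotically tight. Let $P_1=N/2$ and $N,P_2\to\infty$, and take $\ell=(1-2/e)C(1)\approx0.092$. The largest value of $R_{11}+R_{21}-\frac12\log N$ in $\CC_0$ then tends to $(1-\log4)/e\approx-0.142$. Constant-power superposition gives about $-0.178$, and \eqref{O1}--\eqref{O3} allow about $0.092$.
\end{remark}

For $P>P_1$ and $0<K\le NP_2$, put $\tau=P_1/P$ and
\begin{equation}\label{point}
\mathbf R(K,P)=\Big(\tau C(P),\;(1-\tau)C(K),\;C(P_2)-(1-\tau)C(K/N)\Big).
\end{equation}
These are the rates of the two-phase scheme. Transmitter 1 uses power $P$ for a fraction $\tau$ of the time. During the remaining time, the signal carrying $M_{21}$ reaches receiver 1 with power $K$. The map $\mathbf R$ is continuous and injective, because $C(P)/P$ is strictly decreasing.

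\begin{theorem}\label{thm:exact}
Let $a^2>1+P_1$, $P>P_1$ and $0<K\le NP_2$, and suppose that
\begin{equation}\label{ratio}
\max\left\{\frac{\chi(K)}{\psi(P)},\frac{\psi(P)}{\chi(K)}\right\}\le1+\frac1{(1+K)(N-1)} .
\end{equation}
Then $\mathbf R(K,P)$ is achievable and maximizes a positively weighted sum of the three rates in each of the following cases.
\begin{enumerate}
\item[(a)] There is no state, and the rates in \eqref{point} add up to at most $\tau C(P+NP_2)+(1-\tau)C(NP_2)$.
\item[(b)] The state is arbitrary, and
\begin{equation}\label{latticecond}
\frac{(1+P)^2}{P}\le\frac{NP_2}{1+P_2}.
\end{equation}
\end{enumerate}
If $P_2\ge2$, case (a) covers a nonempty open set of pairs $(K,P)$. So does case (b) if, in addition, $(1+P_1)^2/P_1<NP_2/(1+P_2)$.
\end{theorem}

\begin{corollary}\label{cor:subopt}
If $a^2>1+P_1$ and $P_2\ge2$, the closed convex hull of the constant-power Gaussian superposition region is a proper subset of $\CC_0$.
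\end{corollary}

Theorem \ref{thm:main}(b) is proved in the Appendix. The other statements are deduced in Section \ref{sec:deduce}.

\section{Bounds on the Capacity Region}\label{sec:bounds}
\subsection{An achievable rate region without state}
The next lemma is the superposition scheme of \cite{VJG,CMG} with coded time sharing. The \emph{constant-power region} is the union of its cases with constant $Q$ and $p_Q=P_1$.

\begin{lemma}\label{lem:inner}
Let $Q$ take finitely many values, and let $p_Q\ge0$, $\E p_Q\le P_1$ and $0\le K_Q\le NP_2$. Then $\CC_0$ contains every nonnegative triple with
\begin{align}
R_{11}&\le\E\,C(p_Q),\qquad R_{21}\le\E\,C(K_Q),\label{I1}\\
R_{11}+R_{21}&\le\E\,C(p_Q+K_Q),\label{I2}\\
R_{22}&\le C(P_2)-\E\,C(K_Q/N),\label{I3}\\
R_{11}+R_{21}+R_{22}&\le\E\,C(p_Q+NP_2).\label{I4}
\end{align}
\end{lemma}
\begin{proof}
Use Gaussian codebooks. Given $Q$, transmitter 1 has power $p_Q$. Transmitter 2 sends a cloud center of power $P_2-K_Q/N$ carrying $M_{22}$, plus a satellite of power $K_Q/N$ carrying $M_{21}$. Receiver 2 decodes the center, which gives \eqref{I3}. Receiver 1 decodes all three messages jointly. This gives \eqref{I1}, \eqref{I2}, \eqref{I4} and $R_{21}+R_{22}\le C(NP_2)$. The last condition follows from \eqref{I1} and \eqref{I3}, since $C(K)-C(K/N)$ increases with $K$.
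\end{proof}

\subsection{An entropy inequality}
Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, independent of everything else, and write $I_X(s)=I(X;\sqrt sX+Z)$.

\begin{definition}
A quadruple $(K,P,\mu,\nu)$ with $K,P>0$ and $\mu,\nu\ge1$ is \emph{admissible}, with value $v$, if
\begin{equation}\label{adm}
\mu\psi(P)=\nu\chi(K)=v\qquad\text{and}\qquad\mu\nu\le1+\frac1{(1+K)(N-1)} .
\end{equation}
\end{definition}
In particular, $(K,\pi(K),1,1)$ is admissible for every $K>0$.

\begin{theorem}\label{thm:ineq}
Let $N>1$, and let $(K,P,\mu,\nu)$ be admissible with value $v$. For all independent random vectors $X,W$ in $\mathbb R^n$ with finite second moments,
\begin{multline}\label{ineq}
I(X,W;X+W+Z)+(\mu-1)I_W(1)+(\nu-1)I_X(1)\\
-\nu\lambda(K)I_X(1/N)-\frac{\mu\,\E\|W\|^2}{2(1+P)}\le nv .
\end{multline}
Equality holds for $X\sim\mathcal N(0,KI_n)$, $W=0$, and for $X=0$, $W\sim\mathcal N(0,PI_n)$.
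\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}
For independent $X,W$ with finite second moments,
\[
h(X+W)\le h(X+Z)+\frac{\E\|W\|^2}{2e}.
\]
The constant $1/(2e)$ is best possible.
\end{corollary}
\begin{proof}
Apply \eqref{ineq} with $(K,\pi(K),1,1)$ to $\sqrt NX$ and $\sqrt NW$, and let $K\to\infty$. Then $\lambda(K)\to1$ and $\chi(K)\to\frac12\log N$, so
\[
h(X+W)\le h(X+W+Z/\sqrt N)\le h(X+Z)+\frac{N\,\E\|W\|^2}{2(1+\pi_\infty)},
\]
where $\psi(\pi_\infty)=\frac12\log N$. This equation gives $(1+\pi_\infty)/N=\exp\big(1-1/(1+\pi_\infty)\big)$, which tends to $e$ as $N\to\infty$. The resulting inequality is an equality for $X=0$ and $W\sim\mathcal N(0,eI_n)$.
\end{proof}

\subsection{An outer bound for every state}
\begin{theorem}\label{thm:outer}
For every state, each triple in $\CC_S$ satisfies $\ell\ge0$ and \eqref{O1}--\eqref{O3}. For every admissible $(K,P,\mu,\nu)$ with value $v$, it also satisfies
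\begin{equation}\label{weighted}
\mu R_{11}+\nu R_{21}\le\nu\lambda(K)\,\ell+v+\frac{\mu P_1}{2(1+P)} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Where the bounds meet}\label{sec:deduce}
Theorem \ref{thm:main}(a) is the case $\mu=\nu=1$ of Theorem \ref{thm:outer}. For an admissible quadruple with $P\ge P_1$, the rates in \eqref{point} give equality in \eqref{weighted}, because
\begin{equation}\label{tight}
\mu\tau C(P)+\nu(1-\tau)\chi(K)=\tau\Big(v+\frac{\mu P}{2(1+P)}\Big)+(1-\tau)v=v+\frac{\mu P_1}{2(1+P)} .
\end{equation}
For $K\ge K_0$ define
\[
\tau_K=\frac{P_1}{\pi(K)},\qquad\ell_K=(1-\tau_K)C(K/N),\qquad G_K=\tau_KC(\pi(K))+(1-\tau_K)C(K).
\]
As $K$ grows from $K_0$, the number $\ell_K$ increases continuously from $0$ to $\infty$. By \eqref{tight}, the bound \eqref{O4} implies
\begin{equation}\label{curve}
R_{11}+R_{21}\le G_K\qquad\text{when }\ell=\ell_K .
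\end{equation}
By the \emph{two-phase choice} in Lemma \ref{lem:inner} we mean that $(p_Q,K_Q)$ equals $(P,0)$ with probability $\tau=P_1/P$, and equals $(0,K)$ otherwise.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Necessity follows from part (a). So does the last assertion, since $C(P_1+NP_2)-C(NP_2)\le P_1/(2+2NP_2)<1/(2P_2)$.

For sufficiency put $\ell=C(P_2)-R_2$ and $K_*=NP_2$, so that $K_*\ge2N>K_0$. If $\ell\le\ell_{K_*}$, choose $K\in[K_0,K_*]$ with $\ell_K=\ell$. Then \eqref{tworate} gives $R_1\le G_K$. The two-phase choice with $P=\pi(K)$ achieves $(R_1,R_2)$, because the right side of \eqref{I4} is at least $C(NP_2)$.

Otherwise $R_2<R_2^*\triangleq\tau_{K_*}C(P_2)$. Since $1+\pi(K_*)>N$,
\[
G_{K_*}+R_2^*-C(NP_2)=\tau_{K_*}\big[C(\pi(K_*))+C(P_2)-C(NP_2)\big]\ge0 .
\]
Hence the two-phase choice at $K_*$ achieves the pair $(C(NP_2)-R_2^*,R_2^*)$. Transmitter 2 alone achieves $(C(NP_2),0)$. Some convex combination of these two pairs dominates $(R_1,R_2)$.
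\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Choose $\mu,\nu\ge1$, one of them equal to $1$, with $\mu\psi(P)=\nu\chi(K)$. By \eqref{ratio} the quadruple is admissible. By Theorem \ref{thm:outer} and \eqref{tight}, no achievable triple has a larger value of $\mu R_{11}+\nu R_{21}+\nu\lambda(K)R_{22}$ than $\mathbf R(K,P)$. This point is achievable by the two-phase choice in case (a), and by Theorem \ref{thm:lattice} below in case (b).

Let $P_2\ge2$ and consider the limit $(K,P)\to(K_0,P_1)$. We have $K_0<NP_2$, and the left side of \eqref{ratio} tends to $1$. Also $C(P_1)+C(P_2)<C(P_1+NP_2)$, since $N>1+P_1$. Thus all conditions of case (a) hold for $(K,P)$ near $(K_0,P_1)$ with $P>P_1$. Under the additional assumption, so does \eqref{latticecond}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:subopt}]
Take $K$ slightly larger than $K_0$ and $P=\pi(K)>P_1$. We have just seen that $\mathbf R(K,P)$ lies in $\CC_0$ and gives equality in \eqref{O4}. Let
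\[
f(x,y)=C(x+y)-\lambda(K)C(x/N)-\frac{y}{2(1+P)} .
\]
Theorem \ref{thm:ineq} for Gaussian inputs gives $f\le\chi(K)$ for $x,y\ge0$. The function $f$ is strictly convex on each segment $x+y=\text{const}$, so $f(x,P_1)<\chi(K)$ for $x>0$. Also $f(0,P_1)<f(0,P)=\chi(K)$, because $P$ is the unique maximizer of $f(0,\cdot)$. Hence $\max_{0\le x\le NP_2}f(x,P_1)<\chi(K)$. By \eqref{I2} and \eqref{I3}, the constant-power region satisfies this instance of \eqref{O4} with a fixed positive slack. So does its closed convex hull.
\end{proof}

\section{Lattice Strategies for the Gaussian Z Channel with Additive State}\label{sec:lattice}
We use the modulo-lattice precoder of Erez, Shamai and Zamir \cite{ESZ}. Lattices were applied to the state-dependent Z channel in \cite{HM}, and to the state-dependent interference channel in \cite{ZG}. We nest them so that the message-dependent part of the signal for receiver 2 vanishes in the modulo reduction at receiver 1.

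\begin{theorem}\label{thm:lattice}
If $P>P_1$, $0<K\le NP_2$ and \eqref{latticecond} holds, then $\mathbf R(K,P)\in\CC_S$ for every state.
\end{theorem}
\begin{proof}
We need the following facts from \cite[Theorems 2 and 3]{OE}. For any $d_1>\dots>d_m>0$ there are chains of lattices $\Lambda_1\subset\dots\subset\Lambda_m$ of growing dimension, whose second moments per dimension tend to $d_1,\dots,d_m$, with two properties.
\begin{itemize}
\item For $i<j$, the rate of $\Lambda_j/\Lambda_i$ tends to $\frac12\log(d_i/d_j)$.
\item Let the noise be a fixed linear combination of white Gaussian noise and independent vectors uniform on Voronoi cells of such lattices. If its limiting variance per dimension is less than $d_j$, then nearest-neighbor decoding in $\Lambda_j$ has vanishing error probability.
\end{itemize}

\emph{A single link.} Let $Y=X+S+Z'$, where the encoder knows $S$ and $Z'$ is such a noise, of variance $z$. For a power $p$, put $\theta=p/(p+z)$. For small $\epsilon>0$ take $\Lambda\subset\Lambda'$ with second moments $p/\theta^2$ and $(1+\epsilon)z/\theta$. Let $V\in\Lambda'$ represent the message coset, and let $D$ be a dither uniform on the Voronoi cell of $\Lambda$. Send
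\[
X=\theta U,\qquad U=[V-S+D]\bmod\Lambda .
\]
Then $U$ is uniform on that cell and independent of $(V,S)$, and
\[
Y-D\equiv V+(\theta-1)U+Z'\pmod\Lambda .
\]
The noise here has limiting variance $z/\theta$. The link is therefore reliable at a rate tending to $C(p/z)-\frac12\log(1+\epsilon)$. Note that
\begin{equation}\label{coset}
X\in\theta\Lambda'+\theta(D-S).
\end{equation}
Each link below has its own independent dither.

\emph{First phase, of fraction $\tau$.} Transmitter 2 runs this scheme towards receiver 2 with $p=P_2$, $z=1$ and state $S_2$. Denote its parameters by $\theta_2,\Lambda_2,\Lambda_2',D_2$. Transmitter 1 runs it towards receiver 1 with $p=P$, $z=1$, lattices $\Lambda_1\subset\Lambda_1'$, and the state $S_1+a\theta_2(D_2-S_2)$, which it knows. We choose the four lattices as a single chain
\[
a\theta_2\Lambda_2\subset a\theta_2\Lambda_2'\subset\Lambda_1\subset\Lambda_1' .
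\]
This is possible because, by \eqref{latticecond}, their second moments are ordered for small $\epsilon$:
\[
NP_2>(1+\epsilon)\frac{NP_2}{1+P_2}>\frac{(1+P)^2}{P}>(1+\epsilon)\frac{1+P}{P}.
\]
By \eqref{coset}, the part of $aX_2$ that transmitter 1 has not accounted for lies in $\Lambda_1$. It disappears when receiver 1 reduces modulo $\Lambda_1$. As $\epsilon\to0$, the rates in this phase approach $(C(P),0,C(P_2))$.

\emph{Second phase.} Here $X_1=0$ and $X_2=X'+X''$. The signal $X'$ has power $P_2-K/N$ and is precoded for receiver 2 against $S_2$, with $X''+Z_2$ as noise. It is omitted if its power is zero. The signal $aX''$ has power $K$ and is precoded for receiver 1 against $S_1+aX'$. Its dither makes $X''$ independent of everything used to form $X'$. The rates approach $(0,C(K),C(P_2)-C(K/N))$.

Averaging the two phases gives \eqref{point}. The average powers tend to $P_1$ and $P_2$, and $o(n)$ idle channel uses remove any excess.
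\end{proof}

\section{Conclusion}\label{sec:concl}
For the Gaussian Z channel with $a^2>1+P_1$ we proved an outer bound that holds for every additive state. Without state it is asymptotically tight as all three rates grow. For $P_2\ge2$ it is exact for the per-receiver rates, outside a thin strip of sum rates. Under the conditions of Theorem \ref{thm:exact}(b), it gives boundary points at which an arbitrarily strong state costs nothing.

We have not determined the whole three-rate region at finite powers. We have also not decided whether a strong state causes a loss at the points \eqref{point} that violate \eqref{latticecond}.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:pi}}
We have $\psi'(P)=P/(2(1+P)^2)$, so $\psi$ increases from $0$ to $\infty$. We have $\chi'(K)=-\lambda'(K)C(K/N)>0$, so $\chi$ increases from $0$ to $\frac12\log N$. Thus $\pi$ is well defined, continuous and strictly increasing, with $\pi(0^+)=0$. Moreover $\log(1+\pi)-1<2\psi(\pi)<\log N$, which gives $1+\pi<eN$. Finally, with $z=1/N\in(0,1)$,
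\[
2\chi(2N)-2\psi(N-1)=\log(2+z)-\frac{3\log3}{2+z}+1-z .
\]
The right side is concave in $z$, positive at $z=0$ and zero at $z=1$. Hence $\pi(2N)>N-1>P_1$. \qed

\subsection{Proof of Theorem \ref{thm:ineq}}
We first show that observing a noisy sum of two independent vectors makes them negatively correlated.

\begin{lemma}\label{lem:neg}
Let $X,W,Z,Z'$ be independent, where $X,W$ have finite second moments and $Z,Z'$ are standard Gaussian. For $s,d,b\ge0$ let
\begin{equation}\label{obs}
V=\sqrt sX+Z',\qquad Y=\sqrt dX+\sqrt bW+Z,
\end{equation}
and put $\hat X=\E[X|V,Y]$ and $\hat W=\E[W|V,Y]$. Then $\E\langle X-\hat X,W-\hat W\rangle\le0$.
\end{lemma}
\begin{proof}
Let $g=\sqrt{db}$. Expanding the Gaussian likelihood shows that the law of $(X,W)$ given $(V,Y)$ has the form $e^{-g\langle x,w\rangle}\rho_1(dx)\rho_2(dw)$, with positive measures $\rho_1,\rho_2$ that depend on $(V,Y)$. Almost surely this law has finite second moments. Take two independent samples $(x,w)$ and $(x',w')$ from it, and put
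\[
A=\langle x,w\rangle+\langle x',w'\rangle,\qquad B=\langle x,w'\rangle+\langle x',w\rangle .
\]
Then $A-B=\langle x-x',w-w'\rangle$. The measure $\rho=\rho_1\otimes\rho_2\otimes\rho_1\otimes\rho_2$ is invariant under exchanging $w$ and $w'$, and this exchange swaps $A$ and $B$. Therefore
\begin{align*}
\E\big[\langle X-\hat X,W-\hat W\rangle\,\big|\,V,Y\big]
&=\frac12\int(A-B)e^{-gA}\,d\rho\\
&=\frac14\int(A-B)\big(e^{-gA}-e^{-gB}\big)\,d\rho\le0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
The two equality cases follow by substitution. For the inequality, we construct a continuous function $\Psi$ on $[0,v]$ such that $\Psi(0)=0$, $\Psi(v)$ is the left side of \eqref{ineq}, and $\Psi'\le n$ on $(0,v)$.

\emph{Step 1: the path.} Put
\[
\kappa=\nu(\lambda(K)-1)=\frac{\nu(N-1)}{1+K},\qquad\sigma_0=\frac1N+\frac1K .
\]
For $s\in[0,1/N]$ let $\sigma=s+1/K$, and define $\alpha$, $u$ and $d$ by
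\[
\frac\nu\alpha+\frac\kappa\sigma=\frac{\nu+\kappa}{\sigma_0},\qquad u=\alpha-\frac1K,\qquad d=u-s=\alpha-\sigma .
\]
Substitution gives $u=1$ at $s=0$ and $u=1/N$ at $s=1/N$. The derivative of $u$ in $s$ is $-\kappa\alpha^2/(\nu\sigma^2)<0$. Hence $d>0$ for $s<1/N$. Since $\sigma\ge1/K$ and $\alpha\le1+1/K$, we also have
\begin{equation}\label{sigalpha}
\sigma\ge\frac{\alpha}{1+K}.
\end{equation}
The quantity
\[
t=\frac\nu2\log\frac\alpha{\sigma_0}+\frac\kappa2\log\frac\sigma{\sigma_0}
\]
equals $\nu\chi(K)=v$ at $s=0$ and equals $0$ at $s=1/N$. Its derivative in $s$ is $-\kappa d/(2\sigma^2)$. We may therefore regard $s,u,d,\alpha,\sigma$ as functions of $t\in[0,v]$.

Define $b=b(t)\ge0$ by $\mu\psi(bP)=t$, and put $\beta=b+1/P$ and $g=\sqrt{db}$. By \eqref{adm},
\begin{equation}\label{ends}
(s,u,b)=(1/N,1/N,0)\ \text{ at }t=0,\qquad(s,u,b)=(0,1,1)\ \text{ at }t=v .
\end{equation}
All these functions are continuous on $[0,v]$ and smooth on $(0,v)$. Their derivatives in $t$ are
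\begin{equation}\label{ode}
s'=-\frac{2\sigma^2}{\kappa d},\qquad u'=\frac{2\alpha^2}{\nu d},\qquad b'=\frac{2\beta^2}{\mu b}.
\end{equation}
By \eqref{sigalpha} and \eqref{adm},
\[
\frac{\sigma^2}{\kappa}\ge\frac{\alpha^2}{\nu(1+K)(N-1)}\ge\Big(\mu-\frac1\nu\Big)\alpha^2 .
\]
Using this and the inequality of arithmetic and geometric means,
\begin{equation}\label{gprime}
\frac{g'}g=\frac{u'-s'}{2d}+\frac{b'}{2b}
=\frac{\alpha^2/\nu+\sigma^2/\kappa}{d^2}+\frac{\beta^2}{\mu b^2}
\ge\frac{\mu\alpha^2}{d^2}+\frac{\beta^2}{\mu b^2}\ge\frac{2\alpha\beta}{g^2}.
\end{equation}

\emph{Step 2: the derivative.} Let $V,Y$ be the observations \eqref{obs} at time $t$, and let $F(t)=I(X,W;V,Y)$. Define
\[
\Psi(t)=F(t)+(\mu-1)I_W(b)+(\nu-1)I_X(u)+\kappa I_X(s)-(\nu+\kappa)I_X(1/N)-\frac{\mu b\,\E\|W\|^2}{2(1+bP)} .
\]
By \eqref{ends}, $\Psi(0)=0$ and $\Psi(v)$ is the left side of \eqref{ineq}.

For an input $\xi$ with finite second moments, $I(\xi;H\xi+Z)$ is differentiable in the matrix $H$. Its differential is $\frac12\operatorname{tr}\big(\Sigma\,\mathrm d(H^{\mathsf T}H)\big)$, where $\Sigma$ is the error covariance of the conditional mean of $\xi$ \cite{GSV,PV}. In particular, $\Psi$ is continuous. For \eqref{obs} we have
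$H^{\mathsf T}H=\left(\begin{smallmatrix}u&g\\g&b\end{smallmatrix}\right)\otimes I_n$. Writing
\[
E_X=\E\|X-\hat X\|^2,\qquad E_W=\E\|W-\hat W\|^2,\qquad E_{XW}=\E\langle X-\hat X,W-\hat W\rangle,
\]
we obtain $F'=\frac12E_Xu'+\frac12E_Wb'+E_{XW}g'$. Likewise, the derivative of $I_X$ at $s$ is $\frac12m_X(s)$, where $m_X(s)$ is the minimum mean squared error of $X$ given $\sqrt sX+Z$. The same holds for $W$.

Revealing $W$ reduces $(V,Y)$ to an observation of $X$ at SNR $u$. Hence $m_X(u)\le E_X$, and in the same way $m_W(b)\le E_W$. Since $\mu,\nu\ge1$ and $u',b'>0$, equation \eqref{ode} gives
\begin{equation}\label{Psiprime}
\Psi'\le\frac{\alpha^2}{d}E_X+\frac{\beta^2}{b}E_W+g'E_{XW}-\frac{\sigma^2}{d}m_X(s)-\frac{\E\|W\|^2}{bP^2}.
\end{equation}

\emph{Step 3: a suboptimal estimator.} Estimate $\alpha X/\sqrt d+\beta W/\sqrt b$ from $(V,Y)$ by $Y+\sigma\,\E[X|V]/\sqrt d$. The error is
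\[
\frac{\sigma}{\sqrt d}\big(X-\E[X|V]\big)+\frac{W}{P\sqrt b}-Z .
\]
These three terms are independent, and the first and last have mean zero. The conditional mean does at least as well, so
\begin{equation}\label{est}
\frac{\alpha^2}{d}E_X+\frac{\beta^2}{b}E_W+\frac{2\alpha\beta}{g}E_{XW}\le\frac{\sigma^2}{d}m_X(s)+\frac{\E\|W\|^2}{bP^2}+n .
\end{equation}
Combining \eqref{Psiprime} and \eqref{est},
\[
\Psi'\le n+\Big(g'-\frac{2\alpha\beta}{g}\Big)E_{XW}.
\]
The factor in parentheses is nonnegative by \eqref{gprime}, and $E_{XW}\le0$ by Lemma \ref{lem:neg}. Thus $\Psi'\le n$ and $\Psi(v)\le nv$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:outer}}
Consider a sequence of codes with vanishing error probability. We omit the superscript $n$. Let $T$ consist of the state and the shared randomness, and put
\[
U=(M_{22},T),\qquad W=X_1,\qquad X=aX_2 .
\]
Given $U$, the vector $W$ is a function of $M_{11}$ and $X$ is a function of $M_{21}$. They are therefore conditionally independent and finitely supported. Fano's inequality and the independence of the messages and $T$ give, up to terms $o(n)$,
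\begin{align}
n(R_{11}+R_{21})&\le I(M_{11},M_{21};Y_1|U)\le I(X,W;X+W+Z_1|U),\label{F1}\\
nR_{11}&\le I(M_{11};Y_1|U,M_{21})\le I(W;W+Z_1|U),\label{F2}\\
nR_{21}&\le I(M_{21};Y_1|U,M_{11})\le I(X;X+Z_1|U),\label{F3}\\
nR_{22}&\le I(M_{22};Y_2|T)=I(X_2;Y_2|T)-I(X_2;Y_2|U)\le nC(P_2)-nJ,\label{F4}
\end{align}
where $J=\frac1nI(X;X/a+Z_2|U)$. Thus $0\le J\le\ell+o(1)$, and \eqref{F2} gives \eqref{O1}.

Add \eqref{F1}, $\mu-1$ times \eqref{F2}, and $\nu-1$ times \eqref{F3}. Apply Theorem \ref{thm:ineq} for each value of $U$ and average, using $\E\|W\|^2\le nP_1$. The result is
\[
\mu R_{11}+\nu R_{21}\le\nu\lambda(K)J+v+\frac{\mu P_1}{2(1+P)}+o(1),
\]
which proves \eqref{weighted}.

The two remaining bounds are classical. The noise $Z_2$ has the law of $Z_1/a$ plus independent Gaussian noise of variance $1-1/N$. The conditional entropy power inequality therefore gives
\[
e^{2J}\ge\frac1N\exp\Big(\frac2nI(X;X+Z_1|U)\Big)+1-\frac1N .
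\]
With \eqref{F3}, this yields \eqref{O2}. The same degradation gives
\[
I(M_{22};Y_2|T)\le I(M_{22};Y_2|T,M_{11},M_{21})\le I(M_{22};Y_1|T,M_{11},M_{21}).
\]
Adding $I(M_{11},M_{21};Y_1|T)$ shows that the sum rate is at most $\frac1nI(X,W;X+W+Z_1|T)+o(1)$. Since $X$ and $W$ are independent given $T$, their conditional variances add, and \eqref{O3} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}
Fix $0<\eta\le\min\{\delta/4,1/100\}$, and put
\[
k_\eta=(1+1/\eta)^6,\qquad c_\eta=1+\tfrac12\log(k_\eta/\eta^3).
\]
If a triple in $\OO$ has all rates at least $L$, then $P_1,P_2\ge e^{2L}-1$. Choose $L\ge\max\{\delta,c_\eta\}$ so large that this forces $P_1\ge20$ and $P_2\ge k_\eta$. It suffices to choose the parameters of Lemma \ref{lem:inner} so that the triple violates each of \eqref{I1}--\eqref{I4} by at most $4\eta$.

Define $q\in[0,P_2]$ by $C(q)=\ell$. The constant choice $(p_Q,K_Q)=(P_1,Nq)$ satisfies \eqref{I1}, \eqref{I3} and \eqref{I4}, by \eqref{O1}--\eqref{O3}. It therefore suffices whenever
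\[
\Delta\triangleq R_{11}+R_{21}-C(P_1+Nq)\le4\eta .
\]
Let $K\ge K_0$ satisfy $\ell_K=\ell$, and write $k=K/N$, $P=\pi(K)$ and $\tau=\tau_K$. Then
\begin{equation}\label{kq}
(1-\tau)\log(1+k)=\log(1+q),\qquad\tau\le\frac{1+P_1}{1+P}.
\end{equation}

\emph{Case 1: $q\ge1/\eta$.} By \eqref{O3} and $1+P_1<N$, we have $R_{11}+R_{21}\le\frac12\log(N(1+q))$. Hence $\Delta\le C(1/q)\le\eta/2$.

\emph{Case 2: $P_1\le\eta^2N$.} Since $\eta\lambda(\eta N)\le1+\eta\le2$,
\begin{equation}\label{pieta}
\log(1+\pi(\eta N))\ge2\chi(\eta N)\ge\log(\eta N)-2 .
\end{equation}
If $q\ge\eta$, then \eqref{O4} with parameter $Nq$ gives
\[
\Delta\le\frac{P_1}{2(1+\pi(Nq))}\le\frac{e^2\eta}2\le4\eta .
\]
Now let $q<\eta$. We claim that $k\le3\eta$. Otherwise \eqref{kq} and \eqref{pieta} would give $\tau\le2e^2\eta<1/2$, and then $C(q)\ge\frac12C(3\eta)\ge C(\eta)$, a contradiction. From \eqref{kq} we now get $q\ge(1-\tau)k/(1+3\eta)$. By \eqref{curve} and concavity,
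\[
R_{11}+R_{21}\le C\big(P_1+(1-\tau)K\big)\le C\big(P_1+(1+3\eta)Nq\big),
\]
so $\Delta\le3\eta/2$.

\emph{Case 3: $q<1/\eta$ and $P_1>\eta^2N$.} We first show that $k\le k_\eta$. We may assume $k\ge3$. Then $1+P>N>20$ by Lemma \ref{lem:pi}, and
\[
\log(1+P)-1+\frac1{20}\ge2\psi(P)\ge2\chi(3N)\ge\log(3N)-\frac43\log4>\log N-\frac34 .
\]
Thus $\tau<N/(1+P)<e^{-1/5}<5/6$, and \eqref{kq} gives $1+k\le(1+q)^6\le k_\eta$. In particular, $K\le NP_2$.

We use the two-phase choice with a little power for the silent layer of each phase:
\[
(p_Q,K_Q)=
\begin{cases}
\big((1-\eta)P+\eta P_1,\ \eta N\big)&\text{with probability }\tau,\\
\big(\eta P_1,\ K\big)&\text{with probability }1-\tau .
\end{cases}
\]
Then $\E p_Q=P_1$. Since $C((1-\eta)P)\ge C(P)-\eta$, the right side of \eqref{I2} is at least $G_K-\eta$. The right side of \eqref{I3} is at least $R_{22}-\eta/2$. The right side of \eqref{I4} is at least $C(NP_2)\ge C(P_1+NP_2)-\eta$. By \eqref{curve} and \eqref{O3}, each of these three constraints is violated by at most $\eta$.

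Finally, $\eta P_1>\eta^3N$, $K\le k_\eta N$ and $1+P<eN$ give
\[
\E\,C(p_Q)\ge G_K-c_\eta,\qquad\E\,C(K_Q)\ge G_K-\tfrac12\log(e/\eta)\ge G_K-c_\eta .
\]
By \eqref{curve}, each of $R_{11}$ and $R_{21}$ is at most $G_K-L$. Since $L\ge c_\eta$, both constraints in \eqref{I1} hold. \qed

\end{document}
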